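# Two-Mode Switching Control for Identifiability of Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the identification of an uncertain system from noise-free closed-loop data when no probing signal is allowed. Plants are continuous-time, finite-dimensional and real analytic, without direct feedthrough. They need not be linear or affine in the input. It is shown that one linear controller with two modes, depending only on the numbers $n_u$ and $n_y$ of inputs and outputs, can separate any two initialized plants that some open-loop input separates, unless the loops are at rest. Its order $\max(n_u,n_y)$ is the least possible for two modes. For an analytic family with $M$ parameters and $n_x$ states, a single trajectory with $6(M+n_x)+3\max(n_u,n_y)+1$ switches suffices, for almost every choice of the switching times. Alternatively, one switch at an arbitrary time suffices if the modes are two generic realizations of the same generic controller, of order at least $n_y$ and greater than $4M+8n_x$. In both results, linear growth in $M$ is unavoidable in the worst case. Local stability and least-squares estimation are also discussed.

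## I. Introduction

A feedback loop can hide the plant it controls. Since the input is computed from the output, two plants that are easily told apart in open loop may generate identical closed-loop data. An external probing signal removes the ambiguity, but it prevents the loop from settling. This matters in fault detection, controller reconfiguration and adaptive control, where the loop is monitored while it operates. One would therefore like to know whether feedback alone can reveal as much as open-loop experiments, and how complicated that feedback has to be.

For a finite set of linear plants, almost every linear time-invariant (LTI) controller separates the plants from all nonzero initial states, under mild conditions [2], [3]. Battistelli and Tesi [1] treated a continuum of linear plants, parameterized analytically by an $M$-dimensional manifold. They proved that switching among $2M+1$ generic LTI controllers, called modes, is enough, and that this is compatible with stability. Their number of modes grows with the uncertainty, and their method, based on coprimeness of characteristic polynomials, is confined to linear plants.

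Other earlier results use different resources. In stochastic identification, switching regulators [4] or a regulator of high degree [5] make data informative, with the noise supplying the excitation. Cyclic switching also appears in linear adaptive control [6]. For analytic nonlinear systems, Sussmann's universal inputs [7], Sontag's bound on the number of experiments [8], and recent one-shot identification results [9] all let the experimenter choose the input. Coron [10] and Andrieu et al. [11] reconcile state observation with stabilization by time-varying or hybrid nonlinear feedback designed for a given plant.

This paper shows that two linear modes are enough for every analytic plant. There are three main results, each valid unless the loop is at rest.

1. Take almost any LTI controller of order at least $\max(n_u,n_y)$, and form a second mode by subtracting a suitable, arbitrarily small diagonal matrix from its state matrix. This controller separates everything that open-loop inputs separate, for all analytic plants of all orders. We also determine exactly which combinations of order and number of modes admit this property (Theorem 1).
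2. For any finite-dimensional analytic family, one trajectory of that controller suffices, for almost all switching times. The number of switches is linear in the dimensions (Theorem 2).
3. If the controller order may grow linearly with the dimensions of the family, one switch at an arbitrary time generically suffices. The two modes can have the same transfer function, so that the experiment amounts to one reset of the state of an LTI controller (Theorem 3).

For linear plants, the first two results replace the $2M+1$ modes of [1] by two. They also remove its regularity assumption on the uncertainty set and its condition on uncontrollable dynamics. In exchange they require a minimum controller order and generic switching times, which [1] does not.

Several ideas are borrowed. Indistinguishability is described by Lie derivatives as in [12], and bad experiments are excluded by counting dimensions as in [8]. Pairing a nonresonant diagonal matrix with an irreducible one is a device from bilinear controllability [13]. The rank argument for Theorem 2 adapts Krener's [14]. Theorem 3 uses the general-translate principle [16] and the observation, central to switch observability [15], that a switch can be informative when neither mode is.

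Section II formulates the problem and Section III states the main results. Section IV deals with estimation from perturbed data, and Section V gives an example. Proofs are collected in the Appendix.

*Notation.* The Euclidean norm is $|\cdot|$, the $\mathcal L_2$ norm on an interval $\mathcal I$ is $\|\cdot\|_{2,\mathcal I}$, and $e_1$ is the first coordinate vector. Analytic means real analytic, and manifolds are second countable. "Almost every" refers to Lebesgue measure. The support of a vector is the set of indices of its nonzero entries, and $\mathbb R^S$ is the subspace of vectors with support contained in $S$. A square matrix $F$ is *irreducible* if no nonempty proper index set $S$ satisfies $F\,\mathbb R^S\subseteq\mathbb R^S$.

## II. Framework and objectives

An *analytic plant* $\mathcal P$ is a system

$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$

where $x$ ranges over an analytic manifold of dimension $n_x$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and $f,h$ are analytic. The integers $n_u,n_y\ge1$ are fixed throughout.

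In an *analytic family* $\mathcal P(\theta)$, the maps $f(x,u,\theta)$ and $h(x,\theta)$ are jointly analytic, and $\theta$ ranges over an $M$-dimensional analytic submanifold $\Theta$ of a Euclidean space. A family can be regarded as a single plant with state $(x,\theta)$ and $\dot\theta=0$.

As in [1], the controller is

$$\dot\xi=F_\sigma\xi-G_\sigma y,\qquad u=H_\sigma\xi-K_\sigma y,\tag{2}$$

with $\xi\in\mathbb R^{n_\xi}$. The switching signal $\sigma$ takes values in $\{1,\dots,N\}$, is right continuous, and has finitely many switches in bounded intervals. The data are $z=\mathrm{col}(u,y)$. The initial states $x_0$ and $\xi_0$ at time $0$ are unknown.

Two ambiguities cannot be removed by any controller (2).

- The initialized plants $(\mathcal P,x_0)$ and $(\mathcal P',x_0')$ are *equivalent*, written $(\mathcal P,x_0)\sim(\mathcal P',x_0')$, if every piecewise continuous input gives them the same output for as long as both solutions exist.
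- A loop is *at rest* if $\xi_0=0$ and the zero-input response of the plant from $x_0$ is identically zero. Then $z\equiv0$ for every $\sigma$. By analyticity, a loop at rest at one time is at rest at all times. For an observable linear plant, being at rest means $(x_0,\xi_0)=0$.

The conclusion we seek from the equality of two data records is therefore

$$\xi_0=\xi_0',\quad\text{and either }(\mathcal P,x_0)\sim(\mathcal P',x_0')\text{ or both loops are at rest.}\tag{3}$$

**Definition 1.** The controller (2) is *universal* if the following holds for any two analytic plants, of possibly different orders, and any initial states. If the two loops produce the same data under every switching signal, for as long as both solutions exist, then (3) holds.

**Definition 2.** A controller (2) with a fixed signal $\sigma$ on $\mathcal I=[0,T]$ is *discerning* for an analytic family if the following holds for any two members of the family and any initial states. If both solutions exist on $\mathcal I$ and $\|z-z'\|_{2,\mathcal I}=0$, then (3) holds.

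Call a family *identifiable in open loop* if $(\mathcal P(\theta),x_0)\sim(\mathcal P(\theta'),x_0')$ implies $\theta=\theta'$. For such a family, a discerning controller determines $\theta$ from any one trajectory that is not at rest.

## III. Main results

Two plants are compared by feeding them the same input. Let $p=(x,x')$ be their joint state, which includes $\theta$ and $\theta'$ in the case of a family. Set

$$\bar f(p,u)=\big(f(x,u),f'(x',u)\big),\qquad \bar h(p)=h(x),\qquad \varphi(p)=h(x)-h'(x').$$

An LTI controller $c=(F,G,H,K)$ defines the vector field

$$X_c(p,\xi)=\big(\bar f(p,H\xi-K\bar h(p)),\;F\xi-G\bar h(p)\big).\tag{4}$$

We write $X_i$ for the field of mode $i$. Two loops with the same controller state and the same data form a trajectory of these fields along which $\varphi=0$.

For a set $\mathcal X$ of analytic vector fields, let $Z(\mathcal X)$ be the set where $\varphi$ and all its iterated Lie derivatives along members of $\mathcal X$ vanish. The following facts are standard.

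**Lemma 1.**

(i) A point lies in $Z(\mathcal X)$ if and only if $\varphi$ vanishes along every finite concatenation of forward integral curves of $\mathcal X$ starting there. Both $Z(\mathcal X)$ and its complement are invariant under these flows, in both time directions.

(ii) Suppose that $\varphi=0$ on a set $W$, and that every $X\in\mathcal X$ maps analytic functions vanishing on $W$ to functions vanishing on $W$. Then $W\subseteq Z(\mathcal X)$. The second hypothesis holds if $W$ is a submanifold to which every $X\in\mathcal X$ is tangent.

Put

$$\mathcal E=Z\big(\{\bar f(\cdot,u):u\in\mathbb R^{n_u}\}\big),\qquad \mathcal Z=Z\big(\{X_1,\dots,X_N\}\big).$$

The set $\mathcal E$ is closed. Approximation by piecewise constant inputs, forward and backward in time, then shows that $\mathcal E$ and its complement are invariant under all piecewise continuous inputs. Thus $\mathcal E$ is the set of equivalent pairs. Likewise, $\mathcal Z$ is the set of points $(p,\xi)$ at which no switching signal separates the two loops.

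### A. A controller that does not depend on the plant

Consider the following conditions, which involve the controller only.

**C1.** The pair $(F_1,H_1)$ is observable, $F_1$ is irreducible, and $\operatorname{rank}H_1=n_u$.

**C2.** Mode 2 is $(F_1-\Delta,G_1,H_1,K_1)$, where $\Delta=\operatorname{diag}(d_1,\dots,d_{n_\xi})$ and the $d_j$ are positive and linearly independent over $\mathbb Q$.

**C3.** $\bigcap_{i=1}^N\ker G_i=\{0\}$.

**Theorem 1.** *Every controller satisfying C1–C3 is universal. A universal controller with $N$ modes and order $n_\xi$ exists if and only if*

$$n_\xi\ge n_u\quad\text{and}\quad (N-1)\,n_\xi\ge n_y.\tag{5}$$

*In particular, two modes suffice, and the least order for two modes is $\max(n_u,n_y)$.*

When $N=2$ and $n_\xi\ge\max(n_u,n_y)$, conditions C1 and C3 hold for all first modes outside a proper algebraic set. In C2 one may take $d_j=\varepsilon\log\pi_j$, where $\pi_j$ is the $j$-th prime and $\varepsilon>0$ is arbitrary.

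By (5), neither one LTI controller nor any finite set of static gains is universal. Both switching and controller dynamics are needed.

### B. Identification from a single trajectory

Universality allows the signal that separates two loops to depend on those loops. The next result gives one signal for a whole family.

**Theorem 2.** *Consider a two-mode controller satisfying C1–C3 and any analytic family. Let $\sigma$ alternate between the modes, starting from mode 1, with successive durations $t_1,\dots,t_k$. Suppose that the number of switches satisfies*

$$k-1\ \ge\ 6(M+n_x)+3n_\xi+1.\tag{6}$$

*Then the controller with this signal is discerning for almost every $(t_1,\dots,t_k)\in(0,\infty)^k$.*

The exceptional durations depend on the controller and the family, but not on the true parameter or the initial state. No compactness is assumed. The durations can be as short as desired, or longer than any prescribed dwell time.

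**Corollary 1.** *Let $(A(\theta),B(\theta),C(\theta))$ be linear plants of order $n_x$, indexed by an arbitrary set with at least two elements. Suppose that every plant is observable and that different plants have different transfer functions. Then every two-mode controller satisfying C1–C3 is globally discerning in the sense of [1]. More precisely, on every interval there is one signal for which $\|z-z'\|_{2,\mathcal I}\neq0$ whenever $\theta\ne\theta'$ and $(x_0,\xi_0,x_0',\xi_0')\ne0$. Both hypotheses are necessary for any controller (2) with $n_\xi\ge1$ to have this property.*

Unlike [1, Theorem 1], this allows the plants to share uncontrollable modes, such as those of a common disturbance model. A bound on the order can also be dispensed with.

**Corollary 2.** *Let a two-mode controller satisfying C1–C3 alternate between its modes, starting from mode 1, with independent, identically distributed durations that have a density. With probability one, the resulting signal has the following property. For any two plants with polynomial $f$ and $h$, of any orders and degrees, any two solutions on $[0,\infty)$ with the same data satisfy (3).*

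### C. Identification from a single switch

Theorem 2 pays for the dimension of the uncertainty with switches. It can instead be paid for with controller states.

For an analytic family and an LTI controller $c$, let $\Xi_c$ be the set of controller states that occur on ambiguous trajectories. That is, $\xi\in\Xi_c$ if there is $p\notin\mathcal E$ such that the first loop is not at rest at $(p,\xi)$ and $\varphi$ vanishes along the integral curve of $X_c$ through $(p,\xi)$. The key fact is that the dimension of $\Xi_c$ has a bound that does not grow with the controller order.

**Lemma 2.** Let $\ell=2M+4n_x$, $n_\xi>\ell$ and $n_\xi\ge n_y$. For almost every $c$, the set $\Xi_c$ does not contain $0$ and is a countable union of analytic images of manifolds of dimension at most $\ell$.

For large $n_\xi$, a generic change of coordinates moves such a set off itself. This gives the third main result.

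**Theorem 3.** *Consider any analytic family, and let*

$$n_\xi>4M+8n_x,\qquad n_\xi\ge n_y.\tag{7}$$

*For almost every $(F,G,H,K)$, the following holds for almost every invertible matrix $R$. The controller with the two modes*

$$(F,G,H,K),\qquad (R^{-1}FR,\;R^{-1}G,\;HR,\;K)\tag{8}$$

*is discerning with every signal that switches at least once in the interior of $\mathcal I$.*

The modes (8) have the same transfer function. Switching from the first to the second produces the same data as keeping the first and applying the reset $\xi\mapsto R\xi$.

The constants in (6) and (7) are not claimed to be optimal, but the growth in $M$ is.

**Proposition 1.** For all $k\ge1$ and $n_\xi\ge0$, there is an analytic family with $n_x=2$ and $M=2k(n_\xi+1)+1$ for which no controller (2) of order $n_\xi$ is discerning with fewer than $k$ switches, whatever its number of modes.

Hence, in the worst case, the number of switches must grow linearly in $M$ when the order is fixed. The order must do so when there is only one switch.

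### D. Accounting for stability

Both constructions can be carried out arbitrarily close to an existing design.

**Proposition 2.** Consider an analytic family on $\mathbb R^{n_x}$ with $f(0,0,\theta)=0$ and $h(0,\theta)=0$. Let an LTI controller $c_0$ of order $n_\xi$ make the linearized loop Hurwitz for every $\theta$ in a compact set $\bar\Theta\subseteq\Theta$.

(i) If all modes are close enough to $c_0$, the origin is locally exponentially stable for every $\theta\in\bar\Theta$ and every switching signal. For linear plants the stability is global.

(ii) If $n_\xi\ge\max(n_u,n_y)$, every neighborhood of $c_0$ contains both modes of a controller as in Theorem 2. If (7) holds, the same is true for Theorem 3.

The order of $c_0$ can always be raised by appending stable decoupled states.

## IV. Least-squares parameter estimation

Fix a controller and a signal that are discerning on $\mathcal I$ for a family that is identifiable in open loop. Write $z(\cdot,\chi)$ for the data generated from $\chi=(\theta,x_0,\xi_0)$, and suppose that the plant state space is an open subset of $\mathbb R^{n_x}$. Let $\mathcal K$ be a compact set of such triples, none at rest, whose solutions exist on $\mathcal I$.

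Suppose that the record is $z^{\rm m}=z(\cdot,\chi)+e$, where $\chi\in\mathcal K$ and $e$ is the total effect of disturbances and noise on the data. Let $\mathcal K_\varepsilon$ be a finite $\varepsilon$-dense subset of $\mathcal K$, or $\mathcal K$ itself when $\varepsilon=0$. Choose

$$\hat\chi=(\hat\theta,\hat x_0,\hat\xi_0)\in\arg\min_{\chi'\in\mathcal K_\varepsilon}\|z^{\rm m}-z(\cdot,\chi')\|_{2,\mathcal I}.$$

**Proposition 3.** There are constants $\gamma,\kappa>0$, independent of $\chi$, $e$ and $\varepsilon$, such that

$$|\hat\theta-\theta|\le\gamma\,\big(\varepsilon+\|e\|_{2,\mathcal I}\big)^\kappa.$$

This is a nonlinear counterpart of [1, Theorem 3]. The constants depend on $\mathcal K$ and on the experiment, and the proof does not make them explicit.

## V. An example

Add an unknown actuator saturation to the plant used as an example in [1]:

$$\dot x_1=x_2,\qquad \dot x_2=-a\,x_2+b\tanh(gu),\qquad y=x_1,$$

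with $\theta=(a,b,g)\in(0,\infty)^3$. The linearization depends on $b$ and $g$ only through their product, so it cannot determine $\theta$.

The family is nevertheless identifiable in open loop. Under a constant input $u$, the values $y(0)$ and $\dot y(0)$ give $x_0$. The part of $\ddot y(0)$ that is odd in $u$ gives $b$ and $g$. The identity $y^{(3)}=-a\ddot y$ then gives $a$.

For $K,\varepsilon>0$, consider

$$u=-Ky+\varepsilon\xi,\qquad \dot\xi=-\lambda_\sigma\xi-y,\qquad \lambda_1=1,\quad\lambda_2=1+\varepsilon.$$

This is a proportional law plus a weak first-order lag with a switched pole. It satisfies C1–C3, so it is universal for single-input single-output analytic plants.

By Theorem 2, for almost every choice of durations, one trajectory with 34 switches determines $(a,b,g)$ from any $(x_0,\xi_0)\ne0$. At $\varepsilon=0$ the linearized loop has characteristic polynomial $(s^2+as+bgK)(s+1)$. By Proposition 2, small values of $\varepsilon$ therefore preserve local exponential stability on any given compact parameter set. Alternatively, Theorem 3 gives identifiability with a generic controller of order 29 and one generic reset.

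## VI. Conclusions

For analytic plants and exact data, switching between two linear modes reveals everything that open-loop experiments reveal, provided the loop is not at rest. The modes can be chosen without knowledge of the plant. When a single trajectory must suffice, the dimension of the uncertainty affects the number of switches or the controller order, while the number of modes remains two.

These results concern uniqueness. Explicit sensitivity bounds, and the choice of $\Delta$, $R$ and the switching times that optimizes them, remain to be studied.

## Appendix

Besides the rank theorem, Sard's theorem and analytic dependence of solutions on initial states and parameters, we use two facts from [17].

**(F1)** A subset of an analytic manifold that is locally the zero set of an analytic function is a countable union of connected analytic submanifolds.

**(F2)** (Łojasiewicz inequality.) If $g$ and $J$ are analytic on a manifold and $J^{-1}(0)\subseteq g^{-1}(0)$, then on each compact set $|g|\le\gamma|J|^\kappa$ for some $\gamma,\kappa>0$.

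We also use the following observation. If two loops have the same data, then $\tilde\xi=\xi-\xi'$ satisfies $\dot{\tilde\xi}=F_\sigma\tilde\xi$ and $H_\sigma\tilde\xi=0$. Hence

$$\xi\equiv\xi'\ \text{ whenever an observable mode is active on some interval.}\tag{9}$$

If, in addition, the first loop is at rest, then so is the second.

*Proof of Lemma 1.* Let $\mathcal O$ be the real span of the components of $\varphi$ and their iterated Lie derivatives. Along an integral curve through a point of $Z(\mathcal X)$, each $\psi\in\mathcal O$ is analytic in time, and all its derivatives vanish at that point. So the whole curve lies in $Z(\mathcal X)$. This proves the invariance statements and the "only if" part of (i).

Conversely, suppose that $\varphi$ vanishes at the end of every concatenation. Differentiating once with respect to each duration, at zero, shows that every iterated Lie derivative vanishes at the starting point.

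Part (ii) follows by induction on the number of Lie derivatives. ∎

*Proof of Theorem 1.* Assume C1–C3. If two loops have the same data under every signal, then $\xi_0=\xi_0'$ by (9), and $(p,\xi_0)\in\mathcal Z$ by Lemma 1. The set

$$\mathcal Z^*=\{(p,\xi)\in\mathcal Z:\ p\notin\mathcal E\}$$

is invariant under every $X_i$. We must show that all its points are at rest.

*Step 1: if $(p,\xi)\in\mathcal Z^*$ and $S$ is the support of $\xi$, then $\{p\}\times\mathbb R^S\subseteq\mathcal Z^*$.*

Let $\mathcal O$ be the space from the preceding proof, formed with $X_1,\dots,X_N$. By C2, it is closed under differentiation along $X_2-X_1=(0,-\Delta\xi)$. Thus, for $\psi\in\mathcal O$, the analytic function $t\mapsto\psi(p,e^{-t\Delta}\xi)$ has all derivatives zero at $t=0$, and it vanishes identically.

Write $\psi(p,\zeta)=\sum_\mu c_\mu\zeta^\mu$ near $\zeta=0$, where $\mu$ runs over multi-indices. For large $t$,

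$$\sum_\mu c_\mu\,\xi^\mu\,\exp\Big(-t\sum_j\mu_jd_j\Big)=0,$$

with absolute convergence. By C2, the rates $\sum_j\mu_jd_j$ are distinct, and only finitely many lie below any bound. If some $c_\mu\xi^\mu$ were nonzero, the nonzero term of least rate would dominate as $t\to\infty$, which is impossible.

Hence $c_\mu=0$ for every $\mu$ supported in $S$. So $\psi(p,\cdot)$ vanishes near the origin of $\mathbb R^S$ and, by analyticity, on all of $\mathbb R^S$.

*Step 2: no point of $\mathcal Z^*$ has $\xi$ of full support.*

Let $W=\{p:\{p\}\times\mathbb R^{n_\xi}\subseteq\mathcal Z^*\}$. By Step 1 it suffices to show that $W$ is empty.

Take $p\in W$ and any $\xi$ of full support. The integral curve $(p(t),\xi(t))$ of $X_1$ through $(p,\xi)$ stays in $\mathcal Z^*$, and $\xi(t)$ has full support for small $t$. By Step 1, $p(t)\in W$ for small $t$. Every analytic $\psi$ vanishing on $W$ therefore satisfies

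$$d\psi(p)\,\bar f\big(p,H_1\xi-K_1\bar h(p)\big)=0.$$

Vectors of full support are dense and $H_1$ is onto, so $d\psi(p)\bar f(p,u)=0$ for every $u$. Since $\varphi=0$ on $W$, Lemma 1(ii) gives $W\subseteq\mathcal E$. By its definition $W$ is also disjoint from $\mathcal E$, so it is empty.

*Step 3: every point of $\mathcal Z^*$ is at rest.*

Suppose that some point of $\mathcal Z^*$ has $\xi\ne0$. Among the supports occurring in $\mathcal Z^*$, let $S$ be one of largest cardinality. It is nonempty, and it is proper by Step 2. By Step 1 there is $p$ with $\{p\}\times\mathbb R^S\subseteq\mathcal Z^*$.

Take any $\xi$ with support $S$. Along the integral curve of $X_1$ through $(p,\xi)$, the support of $\xi(t)$ contains $S$ for small $t$, and so equals $S$ by maximality. Differentiating at $t=0$ gives

$$F_1\xi-G_1\bar h(p)\in\mathbb R^S.$$

By density this holds for all $\xi\in\mathbb R^S$. Subtracting the case $\xi=0$ yields $F_1\mathbb R^S\subseteq\mathbb R^S$, contrary to irreducibility.

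Thus $\xi=0$ on $\mathcal Z^*$. Invariance under $X_i$ now forces $G_i\bar h(p)=0$ on $\mathcal Z^*$ for every $i$, and C3 gives $\bar h(p)=0$. So $\xi$, $y$ and $u$ vanish along all trajectories in $\mathcal Z^*$. This proves universality.

*Step 4: condition (5) is sufficient.*

Condition (5) implies $N\ge2$. Take for $F_1$ the cyclic shift matrix and let $H_1=[\,I\ \ 0\,]$, so that C1 holds. Define mode 2 by C2. The matrices $G_1,G_3,\dots,G_N$ have $(N-1)n_\xi\ge n_y$ rows in total, so they can be chosen to satisfy C3.

*Step 5: condition (5) is necessary.*

Suppose that (5) fails. We find $(v,\xi_0)\ne0$ and a nonzero polynomial $\rho$ such that the controller, started at $\xi_0$ and fed with $y\equiv v$, gives $\rho(u)\equiv0$ under every signal.

- If $(N-1)n_\xi<n_y$, the equations $F_i\xi_0=G_iv$, $i=1,\dots,N$, have more unknowns than scalar equations. Take a nonzero solution. Then $\xi\equiv\xi_0$, and $\rho(u)=\prod_i|u-H_i\xi_0+K_iv|^2$ has the required property.
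- If $n_\xi<n_u$, choose $w_i\ne0$ with $w_i^\top H_i=0$. Take $v=e_1$, $\xi_0=0$ and $\rho(u)=\prod_iw_i^\top(u+K_iv)$.

For $\beta\in\{0,1\}$, consider the plant

$$\dot x_1=0,\qquad\dot x_2=\beta x_1\rho(u),\qquad y=x_1v+x_2e_1,\qquad x_0=(1,0).$$

In closed loop $x\equiv x_0$ for both values of $\beta$, so the data agree under every signal. The loop with $\beta=0$ is not at rest, and a constant input with $\rho(u)\ne0$ separates the two plants. Hence (3) fails. ∎

*Proof of Theorem 2.* The points $\omega=(p,\xi)$ form a manifold of dimension $D=2M+2n_x+n_\xi$, and (6) says that $k\ge3D+2$. Let $V_j\in\{X_1,X_2\}$ be the field used on the $j$-th interval.

Let $\mathcal B$ be the set of $(\omega,t)$, with $\omega\notin\mathcal Z$ and $t\in(0,\infty)^k$, for which the trajectory from $\omega$ exists and has $\varphi\equiv0$. By (9) and Theorem 1, it suffices to show that the projection of $\mathcal B$ on the durations has measure zero.

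On the open set where the trajectory exists and $\omega\notin\mathcal Z$, the integral of $|\varphi|^2$ along the trajectory is analytic in $(\omega,t)$, as one sees by rescaling each interval to $[0,1]$. Its zero set is $\mathcal B$, so (F1) applies.

Suppose that the projection does not have measure zero. By Sard's theorem, it is a submersion at some point of one of the submanifolds making up $\mathcal B$. Hence there is an analytic map $t\mapsto\omega_0(t)$ on an open set $U$ with $(\omega_0(t),t)\in\mathcal B$. Let $\omega_j(t)$ be the state at the end of the $j$-th interval. Then

$$d\omega_j=\Phi_j\big(d\omega_{j-1}+V_j(\omega_{j-1})\,dt_j\big),\tag{10}$$

where $\Phi_j$, the differential of the flow, is invertible and maps $V_j(\omega_{j-1})$ to $V_j(\omega_j)$.

Shrink $U$ so that all the maps $\omega_j$ and $(\omega_0,t_1,\dots,t_j)$ have constant rank and each $\Sigma_j=\omega_j(U)$ is a submanifold. Put $r_j=\dim\Sigma_j\le D$. Each $\Sigma_j$ is disjoint from $\mathcal Z$, and $\varphi=0$ on it.

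Call $j\in\{1,\dots,k\}$ *free* if $dt_j$ is not in the span of $dt_1,\dots,dt_{j-1}$ and the components of $d\omega_0$. The rank of $(\omega_0,t_1,\dots,t_j)$ rises from $r_0$ to $k$ as $j$ goes from $0$ to $k$. So exactly $r_0$ indices are not free. We compare consecutive dimensions.

(a) For every $j$, (10) gives $r_j\ge r_{j-1}-1$.

(b) Let $j$ be free. Since $\omega_{j-1}$ is a function of $\omega_0,t_1,\dots,t_{j-1}$, at each point of $U$ some tangent vector has $d\omega_{j-1}=0$ and $dt_j=1$. By (10),

$$T\Sigma_j=\Phi_j\big(T\Sigma_{j-1}+\mathbb R V_j\big).$$

Thus $V_j$ is tangent to $\Sigma_j$. Moreover $r_j\ge r_{j-1}$, with equality only if $V_j$ is everywhere tangent to $\Sigma_{j-1}$.

(c) If $j-1$ and $j$ are both free, then $r_j=r_{j-1}+1$. Otherwise (b) would make both $X_1$ and $X_2$ tangent to $\Sigma_{j-1}$, and Lemma 1(ii) would give $\Sigma_{j-1}\subseteq\mathcal Z$.

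Case (c) occurs for at least $k-1-2r_0$ indices, and the dimension drops at no more than $r_0$ indices. Therefore

$$D\ \ge\ r_k\ \ge\ r_0+(k-1-2r_0)-r_0\ \ge\ k-1-2D,$$

which contradicts $k\ge3D+2$. ∎

*Proof of Corollary 1.* Apply Theorem 2 to the analytic family of all triples $(A,B,C)$ of order $n_x$, with durations short enough to fit in $\mathcal I$. Suppose that $\theta\neq\theta'$ give the same data. Equivalent linear plants have equal transfer functions, as one sees by subtracting the zero-input response. So (3) implies that both loops are at rest. By observability, all four initial states are zero.

For necessity, a nonzero unobservable state gives the same data as the zero state of another plant. Two plants with equal transfer functions give the same data from $x_0=x_0'=0$ and $\xi_0=\xi_0'\ne0$. ∎

*Proof of Corollary 2.* For each $n$, the polynomial plants of order $n$ and degree at most $n$ form an analytic family. By Theorem 2, an initial segment of the signal is almost surely discerning for it. There are countably many such families. Any two polynomial plants belong to one of them once inert states are appended. ∎

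*Proof of Lemma 2.* Let $\bar n$ be the number of entries of $c$, and put $\nu=2n_x$. Since $n_\xi\ge n_y$, we may restrict attention to the open set of full measure on which $G$ is injective.

Let $\mathcal B$ be the set of triples $\eta=(c,p,\xi)$ such that $p\notin\mathcal E$, the first loop is not at rest, and $\varphi$ vanishes along the integral curve of $X_c$ through $(p,\xi)$. The first two conditions are open. Locally, the third is the vanishing of the analytic function $\int_0^\epsilon|\varphi|^2dt$. So (F1) applies to $\mathcal B$ and to $\mathcal B\cap\{\xi=0\}$.

Let $Y\subseteq\mathcal B$ be a connected analytic submanifold. We prove the following.

**Claim.** At some $\eta\in Y$ there is a space of variations of $(F,H)$ alone that has dimension at least $n_\xi-\nu$ and meets $T_\eta Y$ only in zero.

We may replace $Y$ by a nonempty open subset. In particular, we may assume that all its trajectories exist for $|t|<\epsilon$ and lie in one product coordinate chart. The symbol $\delta$ denotes the first variation with respect to $\eta$.

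*Step 1: derivatives of the controller state.*

The function $\xi(t)$ is not identically zero. Otherwise $Gy\equiv0$, so $y\equiv0$, and the loop would be at rest.

Write $\xi^{(j)}$ for its $j$-th derivative at $t=0$. Let $m$ be the first index with $\xi^{(m)}\ne0$. Let $r\ge1$ be the largest integer such that $\xi^{(m)},\dots,\xi^{(m+r-1)}$ are linearly independent, and call their span $W$. Restrict $Y$ to the open subset where $m$ is least, and then to the open subset where $r$ is greatest. Now $m$ and $r$ are constant on $Y$, and

$$\xi^{(m+r)}=\sum_{j=m}^{m+r-1}b_j(\eta)\,\xi^{(j)}\tag{11}$$

with analytic coefficients $b_j$.

*Step 2: variations along $Y$ satisfy a constraint involving the input.*

Choose a small open set $O\subseteq Y\times(-\epsilon,\epsilon)$ on which the maps

$$\Pi(\eta,t)=p(t),\qquad\Lambda(\eta,t)=(p(t),u(t))$$

have constant rank and $\Sigma=\Pi(O)$ is a submanifold. Then $\varphi=0$ on $\Sigma$, and $\Sigma\cap\mathcal E=\emptyset$. For $(p,u)\in\Lambda(O)$, the vector $\bar f(p,u)=\partial_t\Pi$ is tangent to $\Sigma$.

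Suppose that $\operatorname{rank}\Lambda=\operatorname{rank}\Pi+n_u$. Then $\Lambda(O)$ is open in $\Sigma\times\mathbb R^{n_u}$. At each $p\in\Sigma$, the vector $\bar f(p,u)$ is tangent to $\Sigma$ for an open set of $u$, and hence for all $u$ by analyticity. Lemma 1(ii) gives $\Sigma\subseteq\mathcal E$, a contradiction.

So the image of $d\Lambda$ does not contain $\{0\}\times\mathbb R^{n_u}$. Its annihilator therefore contains a covector with nonzero input component. Since the rank is constant, this covector can locally be chosen analytic. We thus obtain a point $\eta\in Y$, fixed from now on, an open time interval $\mathcal J$, and analytic functions $\alpha(t)$ and $w(t)\ne0$ such that

$$\alpha(t)^\top\delta p(t)+w(t)^\top\delta u(t)=0,\qquad t\in\mathcal J,\tag{12}$$

for all variations in $T_\eta Y$. The interval $\mathcal J$ need not contain $0$.

*Step 3: transfer of the constraint to $t=0$.*

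Let $\mathcal U$ be the finite-dimensional space of functions $\delta u(\cdot)$ arising from variations in $T_\eta Y$ with $\delta p(0)=0$. For these variations $\delta\theta=\delta\theta'=0$. So $\delta p(t)$ can be regarded as a vector in $\mathbb R^\nu$, and it satisfies a linear equation

$$\delta\dot p=A(t)\,\delta p+B(t)\,\delta u.\tag{13}$$

Differentiate (12) $j$ times, for $j=0,\dots,\nu$, and substitute (13). The $j$-th relation involves $\delta p(t)$, the term $w(t)^\top\delta u^{(j)}(t)$, and lower derivatives of $\delta u$. There are $\nu+1$ relations, so at each $t\in\mathcal J$ a nontrivial combination eliminates $\delta p(t)$. Since $w(t)\ne0$, the result is a nontrivial linear relation among $\delta u(t),\dots,\delta u^{(\nu)}(t)$, valid on all of $\mathcal U$.

Form the matrix with columns $\mathrm{col}(\delta u,\dots,\delta u^{(\nu)})$, where $\delta u$ runs through a basis of $\mathcal U$. Its minors of order $n_u(\nu+1)$, if there are any, vanish on $\mathcal J$ and hence on $(-\epsilon,\epsilon)$. Its rows are therefore dependent over the field of quotients of analytic functions. Clearing denominators gives analytic vector functions $q_0,\dots,q_\nu$ on $(-\epsilon,\epsilon)$, not all zero, with

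$$\sum_{i=0}^{\nu}q_i(t)^\top\delta u^{(i)}(t)=0\qquad\text{for all }\delta u\in\mathcal U.\tag{14}$$

Let $s$ be the least value of $\operatorname{ord}_0(q_i)-i$, where $\operatorname{ord}_0$ is the order of vanishing at $0$. Let $\bar q_i$ be the coefficient of $t^{s+i}$ in $q_i$, taken as zero if $s+i<0$. The indicial polynomial

$$Q(j)=\sum_{i=0}^\nu j(j-1)\cdots(j-i+1)\,\bar q_i\ \in\mathbb R^{n_u}$$

is not identically zero and has degree at most $\nu$. So $Q(j)=0$ for at most $\nu$ integers $j$. Reading off the coefficient of $t^{s+j}$ in (14) gives

$$\delta u\in\mathcal U,\quad\delta u(t)=v\,t^j+O(t^{j+1})\quad\Longrightarrow\quad Q(j)^\top v=0.\tag{15}$$

*Step 4: proof of the Claim.*

Choose vectors $\lambda_m,\dots,\lambda_{m+r-1}$ dual to $\xi^{(m)},\dots,\xi^{(m+r-1)}$. Then $\lambda_j^\top\xi(t)=t^j/j!+O(t^{m+r})$. Consider the variations

$$\delta H=\sum_{\substack{m\le j<m+r\\ Q(j)\ne0}}\gamma_j\,Q(j)\,\lambda_j^\top,\qquad \delta F=\zeta\,\lambda_{m+r-1}^\top,\qquad\gamma_j\in\mathbb R,\quad\zeta\in W^\perp,$$

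with $G$, $K$, $p(0)$ and $\xi(0)$ held fixed. They form a space of dimension at least $(r-\nu)+(n_\xi-r)=n_\xi-\nu$.

Suppose that one of them lies in $T_\eta Y$. The corresponding variation of the trajectory starts from zero and satisfies (13) together with

$$\delta\dot\xi=F\delta\xi-G\delta y+\delta F\,\xi,\qquad\delta u=H\delta\xi-K\delta y+\delta H\,\xi,\qquad\delta y=d\bar h\,\delta p.$$

If some $\gamma_j$ is nonzero, take the least such $j$. Both forcing terms $\delta F\,\xi$ and $\delta H\,\xi$ are $O(t^j)$, so $\delta p$ and $\delta\xi$ are $O(t^{j+1})$. Hence

$$\delta u(t)=\gamma_j\,Q(j)\,t^j/j!+O(t^{j+1}),$$

which contradicts (15). Thus $\delta H=0$.

The remaining forcing term is $\zeta\,t^{m+r-1}/(m+r-1)!+O(t^{m+r})$. It follows that $\delta\xi^{(j)}=0$ for $j<m+r$ and $\delta\xi^{(m+r)}=\zeta$. Differentiating (11) along the variation gives $\zeta=\sum_j\delta b_j\,\xi^{(j)}\in W$. As $\zeta\in W^\perp$, we get $\zeta=0$. This proves the Claim.

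*Step 5: dimension count.*

The triples $\eta$ form a manifold of dimension $\bar n+2M+2n_x+n_\xi$. By the Claim, $\dim Y\le\bar n+\ell$. By Sard's theorem, almost every $c$ is a regular value of the projection $\eta\mapsto c$ on each of the countably many submanifolds making up $\mathcal B$. The fibers over such a $c$ are manifolds of dimension at most $\ell$, and $\Xi_c$ is the union of their projections on $\xi$.

If $Y\subseteq\{\xi=0\}$, apply the Claim inside the manifold $\{\xi=0\}$, to which the variations of Step 4 are tangent. This gives $\dim Y\le\bar n+\ell-n_\xi<\bar n$. So the controllers with $0\in\Xi_c$ form a set of measure zero. ∎

*Proof of Theorem 3.* Condition (7) gives $n_\xi>2\ell$. Almost every $c=(F,G,H,K)$ is observable and satisfies the conclusion of Lemma 2. Fix such a $c$, and write $\Xi_c=\bigcup_ig_i(Y_i)$, where $\dim Y_i\le\ell$ and each $g_i$ is analytic and nowhere zero.

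Since $g_i(a)\ne0$, the map $(R,a,b)\mapsto Rg_i(a)-g_j(b)$ is a submersion on $\mathbb R^{n_\xi\times n_\xi}\times Y_i\times Y_j$. Its zero set has dimension at most $n_\xi^2+2\ell-n_\xi<n_\xi^2$, so its projection on $R$ has measure zero. Taking the union over $i$ and $j$, we find that for almost every $R$,

$$R\,\Xi_c\cap\Xi_c=\emptyset.\tag{16}$$

Suppose that two loops have the same data on $\mathcal I$ and that a switch occurs at an interior time $\tau$. By (9), their controller states coincide. If (3) fails, then by invariance $p(\tau)\notin\mathcal E$ and the first loop is not at rest at $\tau$.

Each mode is active on one side of $\tau$. By analyticity, $\varphi$ vanishes along the integral curves of both $X_1$ and $X_2$ through $(p(\tau),\xi(\tau))$. The first gives $\xi(\tau)\in\Xi_c$. In the coordinate $R\xi$, mode 2 is the controller $c$, so the second gives $R\xi(\tau)\in\Xi_c$. This contradicts (16). ∎

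*Proof of Proposition 1.* Let $\psi(t;a,b)$ solve the monic homogeneous scalar linear differential equation of order $n_\xi+1$ with coefficient vector $a$ and initial data $b$ at $t=0$. It is analytic in $(t,a,b)$. Consider the family

$$\dot x_1=1,\qquad\dot x_2=\beta\prod_{j=1}^k\big(u_1-\psi(x_1;a_j,b_j)\big),\qquad y=x_2e_1,$$

whose parameter $(\beta,a_1,b_1,\dots,a_k,b_k)$ has dimension $2k(n_\xi+1)+1$.

Fix a controller of order $n_\xi$, an initial state $\xi_0$, and a signal with at most $k$ intervals of constancy. Feed the controller with $y\equiv e_1$. While mode $i$ is active, $u_1$ solves the equation with characteristic polynomial $s\det(sI-F_i)$. So on the $j$-th interval $u_1(t)=\psi(t;a_j,b_j)$ for suitable $a_j,b_j$.

With these parameters and $x_0=(0,1)$, the closed loop has $x_2\equiv1$ for every $\beta$. The plants with $\beta=0$ and $\beta=1$ thus give the same nonzero data. A large constant $u_1$ separates them in open loop, so (3) fails. ∎

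*Proof of Proposition 2.* Part (i) follows the argument for [1, Theorem 2]. Let $\Psi(\theta)$ be the linearized loop matrix under $c_0$, and let $P(\theta)\succ0$ solve $\Psi^\top P+P\Psi=-I$. The matrix $P$ is continuous on $\bar\Theta$. By compactness, the linearized loop matrix $\Psi_i$ of any mode close to $c_0$ satisfies $\Psi_i^\top P+P\Psi_i\preceq-\tfrac12I$ on $\bar\Theta$.

The quadratic form defined by $P(\theta)$ is then a common Lyapunov function near the origin. Indeed, the nonlinear terms contribute only a cubic remainder to its derivative, and this remainder is absent for linear plants.

For (ii), the admissible first modes are dense in both constructions. The matrix $\Delta$ can be taken arbitrarily small, and $R$ arbitrarily close to the identity. ∎

*Proof of Proposition 3.* Let $O$ be the open set of triples that are not at rest and whose solutions exist on $\mathcal I$. The function $J(\chi,\chi')=\|z(\cdot,\chi)-z(\cdot,\chi')\|^2_{2,\mathcal I}$ is analytic on $O\times O$. By hypothesis, $J=0$ implies $\theta=\theta'$. Applying (F2) to $|\theta-\theta'|^2$ on $\mathcal K\times\mathcal K$ gives constants $\gamma_0,\kappa>0$ with

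$$|\theta-\theta'|\le\gamma_0\,\|z(\cdot,\chi)-z(\cdot,\chi')\|_{2,\mathcal I}^{\kappa}.$$

The map $\chi\mapsto z(\cdot,\chi)$ is locally Lipschitz, so it has a Lipschitz constant $L$ on $\mathcal K$. Some point of $\mathcal K_\varepsilon$ therefore has residual at most $L\varepsilon+\|e\|_{2,\mathcal I}$. By optimality of $\hat\chi$ and the triangle inequality,

$$\|z(\cdot,\hat\chi)-z(\cdot,\chi)\|_{2,\mathcal I}\le L\varepsilon+2\|e\|_{2,\mathcal I}.$$

Combining the two bounds proves the statement. ∎

## References

[1] G. Battistelli and P. Tesi, "Switching control for parameter identifiability of uncertain systems," arXiv:1504.04123, 2015.

[2] G. Battistelli, "On stabilization of switching linear systems," *Automatica*, vol. 49, 2013.

[3] M. Baglietto, G. Battistelli, and P. Tesi, "Discerning controllers for switching linear systems: Existence and genericity," *Automatica*, vol. 50, 2014.

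[4] T. Söderström, L. Ljung, and I. Gustavsson, "Identifiability conditions for linear multivariable systems operating under feedback," *IEEE Trans. Automat. Control*, vol. 21, 1976.

[5] M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković, "Identification and the information matrix: How to get just sufficiently rich?" *IEEE Trans. Automat. Control*, vol. 54, 2009.

[6] F. M. Pait and A. S. Morse, "A cyclic switching strategy for parameter-adaptive control," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[7] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Systems Theory*, vol. 12, 1979.

[8] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[9] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "A zero-one law for one-shot system identification," arXiv:2607.15832, 2026.

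[10] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, vol. 7, 1994.

[11] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587, 2024.

[12] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[13] V. Jurdjevic and I. Kupka, "Control systems subordinated to a group action: Accessibility," *J. Differential Equations*, vol. 39, 1981.

[14] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[15] F. Küsters and S. Trenn, "Switch observability for switched linear systems," *Automatica*, vol. 87, 2018.

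[16] S. L. Kleiman, "The transversality of a general translate," *Compositio Math.*, vol. 28, 1974.

[17] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.
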